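# Linear Protocols for Multi-Server Private Linear Transformation with Private Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Linear Transformation (PLT), a user computes $L$ linear combinations of $D$ out of $K$ messages replicated on $N\ge2$ non-colluding servers. The coefficient matrix generates an MDS code. This paper studies linear protocols that hide both the support and the coefficients. When $D$ divides $K$, we show that the large-field capacity of such protocols is at most
$$\frac{1-1/N}{1-\left[\frac1N\left(\frac{L}{L+N-1}\right)^{D-L}\right]^{K/D}}.$$
We attain this rate when $L=1$, $L=D$ or $D=K$. For all other $D\mid K$ we attain it up to an additive error that, for fixed $N$, is exponentially small in $L$. The expression contains the capacities of private information retrieval, of private computation, and of multi-message retrieval with $L\mid K$. We also give protocols for uniformly random MDS coefficients over large fields when only the support is hidden. As $D\to\infty$ with $N$, $L$ and $K-D$ fixed, these are optimal among linear protocols that first publish a uniformly random $(K-D+L)$-dimensional code containing the demand. No converse is claimed for nonlinear protocols.

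## I. Introduction

### A. Motivation

A user who applies a linear transformation to part of a remote dataset has two things to protect: which messages are used, and how they are combined. The joint privacy condition of [1], [2] protects only the first, and it assumes that the coefficient matrix is uniformly random and independent of the support. Coefficients are often tied to the data they multiply, as with the weights of a trained model. A protocol that protects the support under every such dependence must hide the coefficients too (see Section II-C).

The cost of hiding both is known at two extremes: one linear combination, and the retrieval of $L$ whole messages when $L\mid K$ or $K\le 2L$. This paper addresses the range in between. There the number of interfering dimensions inside the support, $D-L$, carries a cost of its own.

### B. Previous and Related Work

Write
$$\Psi(x)\triangleq\frac{1-1/N}{1-x}.$$
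Sun and Jafar showed that Private Information Retrieval (PIR) has capacity $\Psi(N^{-K})$ [4], and that the private computation of one linear combination has the same capacity [5]; see also [6]. Banawan and Ulukus [7] showed that retrieving $L$ messages has capacity $\Psi(N^{-K/L})$ when $L\mid K$, and they also settled $K\le2L$. Retrieval from structured families of subsets is studied in [8]. Gholami et al. [9] considered several linear combinations from a public list, and determined the capacity within a factor of two.

PLT with joint privacy was studied for a single server in [2], by extending the demand to an MDS code of dimension $K-D+L$. For several servers, Kazemi and Sprintson [1] and Esmati and Heidarzadeh [3] settled $L=1$ by running the protocol of [5] on such a code. For general $L$, the upper bound in [1] equals $\Psi(N^{-1-(K-D)/L})$ when $L\mid K-D$, while the achievable rate in [3] is $\Psi(N^{-(K-D+L)})$.

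Several ingredients below come from earlier work. The alternating sums in our queries are those of [5], written in exterior algebra. Repeating sums of different lengths with different multiplicities follows [4], [7], [9], and the masking step is from [10]. Lemma 1 is a counting version of Flanders' observation on spaces of matrices of bounded rank [11].

### C. Main Contributions

The first contribution is a converse for linear protocols over large fields that hide support and coefficients. The usual PIR converse advances by one whole demand at a time. Ours also advances at each of the $D-L$ interfering dimensions inside the support.

The second contribution is a family of protocols that match this converse as $L\to\infty$, for fixed $N$ and uniformly over all $D\mid K$. They also determine the exponent at which the linear capacity approaches $1-1/N$ as $K\to\infty$, within a factor $1+2(N-1)/L$.

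The third contribution concerns the setting of [1] over large fields. We obtain protocols for all $K,D,L$. We also determine, as $D\to\infty$ with $K-D$ and $L$ fixed, the best rate of linear protocols that begin by publishing a uniformly random extension of the demand. For $L\ge2$ and $D<K$, this limit is strictly below the bound of [1].

## II. Problem Formulation

### A. Basic Notation

Let $N\ge2$ and $1\le L\le D\le K$. Let $\mathbb F=\mathbb F_q$ and $[K]=\{1,\dots,K\}$. For $J\subseteq[K]$, let $\mathbb F^J\subseteq\mathbb F^K$ be the space of vectors supported on $J$. Let $\mathbb V$ be the set of $L\times D$ matrices over $\mathbb F$ whose $L\times L$ minors are all nonzero. We assume $\mathbb V\neq\emptyset$. Define
$$\rho\triangleq\frac{N-1}{L},\qquad \beta\triangleq\frac1{1+\rho},\qquad \kappa\triangleq\frac{\beta^{D-L}}{N},$$
$$\gamma\triangleq\frac{\ln N}{N-1},\qquad \eta\triangleq\big((1-\gamma)e^{\gamma}\big)^L\le e^{-\gamma^2L/2}.$$
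Bernoulli's inequality gives $\beta^L\le1/N$, with strict inequality for $L\ge2$.

### B. Setup and Assumptions

Every server stores a uniformly random matrix $X\in\mathbb F^{K\times S}=\mathbb F^K\otimes\mathbb F^S$, whose rows are the messages. The user wants $VX_{\mathcal W}$, where $\mathcal W$ is a uniform $D$-subset of $[K]$ and $V$ is uniform on $\mathbb V$. These three variables are independent. We also view $V$ as an $L\times K$ matrix that is zero outside $\mathcal W$, and we write $\mathcal V\subseteq\mathbb F^K$ for its row space.

The user draws queries $Q_1,\dots,Q_N$ as a random function of $(\mathcal W,V)$, independently of $X$. A protocol is *linear* if server $n$ answers $A_n=a_n(X)$, where $a_n$ is an $\mathbb F$-linear map determined by $Q_n$. The message length $S$ is arbitrary, and the length of an answer may depend on the query.

### C. Privacy and Recoverability Conditions

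*Recoverability* requires that the answers, the queries and $(\mathcal W,V)$ determine $VX_{\mathcal W}$. For a linear protocol, this means that the map $X\mapsto VX_{\mathcal W}$ factors through $a\triangleq(a_1,\dots,a_N)$.

*Joint privacy* [1] requires $I(\mathcal W;Q_n)=0$ for every $n$. *Full privacy* requires $I(\mathcal W,V;Q_n)=0$ for every $n$.

For $D<K$, full privacy is equivalent to joint privacy under every prior on $(\mathcal W,V)$. Indeed, priors under which $V$ is a function of $\mathcal W$ force the same query distribution for any two demands with different supports, and hence for all demands.

### D. Problem Statement

The *rate* of a protocol is $LS\log_2q/\sum_nH(A_n\mid Q_n)$. Using $H(A_n)$ instead, as in [1], changes none of our results. Conditioning only lowers entropy, and our achievability proofs count downloaded symbols and allow arbitrarily large $S$.

Let $C_q$ be the supremum of the rates of fully private linear protocols over $\mathbb F_q$. The *large-field linear capacity* is $C_{\rm lin}\triangleq\limsup_{q\to\infty}C_q$.

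A jointly private protocol is called *two-stage* if it begins as follows. The user draws $\mathcal E$ uniformly among the $(K-D+L)$-dimensional subspaces of $\mathbb F^K$ that contain $\mathcal V$. Whenever $\mathcal E$ is an MDS code, the user includes it in every query. The rest of the protocol is unrestricted.

## III. Main Results

Theorems 1 and 2 concern full privacy, and Theorem 3 concerns joint privacy. They are proved in Sections IV, V and VI, respectively.

**Theorem 1.** *Write $K=mD+R$ with $0\le R<D$. Then*
$$C_{\rm lin}\le\Psi(\kappa_R\,\kappa^m),\qquad \kappa_R\triangleq\begin{cases}1-\dfrac{(N-1)R}{NL},&R\le L,\\[2mm] \beta^{R-L}/N,&R>L.\end{cases}$$

**Theorem 2.** *For all $N,K,D,L$, and every $q$ with $\mathbb V\ne\emptyset$,*
$$C_q\ge\Psi\Big(\max\big\{\beta^{K-L}/N,\ \ \kappa^{K/D}-\eta,\ \ \kappa^{(1+2\rho)K/D}\big\}\Big).$$
*If $L=D$, then $\eta$ can be replaced by $0$.*

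Since $\Psi$ is increasing and $2$-Lipschitz on $(-\infty,1/N]$, the two theorems give the following.

**Corollary 1.**

*(i) If $D\mid K$, then*
$$\Psi(\kappa^{K/D})-2\eta\le C_{\rm lin}\le\Psi(\kappa^{K/D}).$$
*The upper bound is attained if, in addition, $L=1$, $L=D$ or $D=K$.*

*(ii) Fix $N$ and an integer $m\ge1$. If $K=mD$, $L\to\infty$ and $D/L\to\lambda<\infty$, then*
$$C_{\rm lin}\to\frac{1-1/N}{1-N^{-m}e^{-m(N-1)(\lambda-1)}}.$$

*(iii) Fix $N,D,L$ and let $E\triangleq\big(\ln N+(D-L)\ln(1+\rho)\big)/D$. As $K\to\infty$, all limit points of $-\frac1K\ln\big(C_{\rm lin}-1+\frac1N\big)$ lie in $[E,(1+2\rho)E]$.*

**Remark 1.** For $L=1$ we have $\kappa^{K/D}=N^{-K}$ for every $D$, as in [4], [5]. For $L=D$ we have $\kappa^{K/D}=N^{-K/L}$, as in [7]. The independence from $D$ is special to $L=1$. For $L\ge2$, the quantity $E$ increases strictly with $D$, from $(\ln N)/L$ towards $\ln(1+\rho)$.

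**Theorem 3.** *Consider joint privacy, and let $t=K-D\ge1$.*

*(i) There are two-stage linear protocols whose rates, as $q\to\infty$, are at least*
$$\Psi\Big(\max\big\{\beta^t/N,\ (\kappa^{t/D}/N)^{1+2\rho}\big\}\Big)-o(1).$$

*(ii) Let $C_{\rm two}$ be the limit superior, as $q\to\infty$, of the supremum of the rates of two-stage linear protocols. For fixed $N,L,t$ and $D\to\infty$,*
$$C_{\rm two}=\Psi(\beta^t/N)+O\big(D^{-1/(t+L-1)}\big).$$

**Remark 2.** If $t=mL+R$ with $0\le R<L$, the bound of [1] is $\Psi(\kappa_RN^{-m-1})$. For $L\ge2$, the limit in Theorem 3(ii) is strictly smaller, because $\beta^L<1/N$ and $\beta^R\le1-(1-\beta^L)R/L$. This converse does not cover other first stages, such as Reed–Solomon extensions.

**Remark 3.** Let $N=2$, $K=4L$ and $L\to\infty$. Retrieving $L$ messages has capacity $8/15\approx0.533$. Computing $L$ combinations of $D=2L$ messages with full privacy has $C_{\rm lin}\to\Psi(e^{-2}/4)\approx0.518$. If only the support is hidden, Theorem 3 achieves $\Psi(e^{-1}/4)\approx0.551$. In that setting the bound of [1] is $4/7\approx0.571$, and the rate in [3] tends to $1/2$.

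**Remark 4.** We do not determine $C_{\rm lin}$ exactly for fixed $1<L<D<K$. When $D\nmid K$, our bounds need not meet even as $L\to\infty$. We also do not determine the capacity of nonlinear protocols, or the unrestricted capacity under joint privacy.

## IV. Proof of Theorem 1

The proof rests on one observation. Suppose that changing the database in an interfering direction $u$ leaves certain symbols invisible to all servers. No server knows $u$, so each query behaves at $u$ as it does in a typical direction. The same symbols then reveal almost nothing new in the desired directions either.

### A. Two Rank Inequalities

Let $T(u)$ be a linear map defined on $\mathbb F^S$ that depends linearly on a vector $u$. Let $\varphi(u,e)$ be the rank of the map $\ker T(u)\to\operatorname{coker}T(u)$ induced by $T(e)$.

**Lemma 1.**

*(i) For all $u$ and $e$, we have $\sum_{\lambda\in\mathbb F}\varphi(u+\lambda e,e)\le S$.*

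*(ii) There is a nonzero homogeneous polynomial of degree at most $S$ whose multiplicity at every $u$ is at least $\max_e\varphi(u,e)$.*

*Proof.* Let $k=\operatorname{rank}T(u)$ and $\varphi=\varphi(u,e)$. Choose bases in which $T(u)=\operatorname{diag}(I_k,0)$. The lower right block of $T(e)$ has rank $\varphi$. Hence some minor of $T(u)+yT(e)$ of order $k+\varphi$ has a nonzero coefficient of $y^\varphi$. This pencil therefore has rank at least $k+\varphi$ over $\mathbb F(y)$.

If a polynomial matrix has generic rank $g$, and rank $k$ at some point, then all its minors of order $g$ vanish there to order at least $g-k$. For (i), apply this to a nonzero minor of the pencil of largest order, which has degree at most $S$ in $y$. For (ii), apply it to such a minor of $T$ itself, whose generic rank is at least that of any pencil. ∎

Now fix a demand and a realization of the queries. For a subspace $U\subseteq\mathbb F^K$, put
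$$f_n(U)=\dim a_n(U\otimes\mathbb F^S),\qquad f(U)=\dim a(U\otimes\mathbb F^S).$$
Then $f_n(U)\le f(U)\le\sum_nf_n(U)$.

**Lemma 2.** *Let $U'=U+\langle u\rangle\subseteq\ker V$, and let $Ve_1,\dots,Ve_L$ be linearly independent. Let $\varphi_n$ be the function $\varphi$ associated with*
$$T_n(e):x\mapsto a_n(e\otimes x)\bmod a_n(U\otimes\mathbb F^S).$$
*Then*
$$L\big(S-f(U')+f(U)\big)\le(N-1)f(U')+\sum_{n=1}^N\sum_{l=1}^L\varphi_n(u,e_l).\tag{1}$$

*Proof.* Let $\mathcal N=\{x\in\mathbb F^S:a(u\otimes x)\in a(U\otimes\mathbb F^S)\}$. This space has dimension $S-f(U')+f(U)$, and it lies in $\ker T_n(u)$ for every $n$. Consider the space of databases
$$\mathcal X=U'\otimes\mathbb F^S+\sum_{l}e_l\otimes\mathcal N.$$
By the definition of $\varphi_n$,
$$\dim a_n(\mathcal X)\le f_n(U')+\sum_l\varphi_n(u,e_l).$$
The demand map factors through $a$, vanishes on $U'\otimes\mathbb F^S$, and has rank $L\dim\mathcal N$ on $\mathcal X$. Thus
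$$L\dim\mathcal N+f(U')\le\dim a(\mathcal X)\le\sum_n\dim a_n(\mathcal X).$$
Combining the two displays with $f_n(U')\le f(U')$ proves (1). ∎

### B. Converse Proof

Fix a fully private linear protocol. Put $c=L/(N-1)$, and for $J\subseteq[K]$ let
$$h(J)=\frac1{NS}\sum_n\mathbb E f_n(\mathbb F^J).$$
By privacy, $h(J)$ does not depend on the demand. In this section, the constants in $O(1/q)$ depend only on $N,K,D,L$. In particular, they do not depend on $S$.

**Lemma 3.** *Let $J,P\subseteq[K]$ be disjoint, with $|J|\le K-D$ and $L\le|P|\le D$. Then*
$$c-h(J\cup P)\le\frac{\beta^{|P|-L}}N\big(c-h(J)\big)+O(1/q).$$

*Proof.* Fix a support $\mathcal W\supseteq P$ disjoint from $J$, and let $p=|P|-L$. Let $e_1,\dots,e_L$ be the unit vectors at $L$ fixed positions of $P$. Their images under any $V\in\mathbb V$ are independent.

Draw $V$ uniformly. Given $V$, draw a uniform ordered basis $u_1,\dots,u_p$ of $\mathbb F^P\cap\ker V$, independently of the queries. By full privacy, this basis is independent of each single $Q_n$.

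The law of the basis is within total variation distance $O(1/q)$ of the uniform law on $(\mathbb F^P)^p$. To see this, suppose $V$ were uniform among all $L\times D$ matrices of rank $L$ on $P$. Then the basis would be uniform among linearly independent $p$-tuples, by invariance under $GL(\mathbb F^P)$. Finally, a uniform matrix fails to be MDS, and a uniform tuple fails to be independent, with probability $O(1/q)$.

Let $U_k=\mathbb F^J+\langle u_1,\dots,u_k\rangle$ and $I_k=\mathbb Ef(U_k)/S$. Apply Lemma 2 with $U=U_{k-1}$ and $u=u_k$. The map $T_n$ is determined by $Q_n$ and $u_1,\dots,u_{k-1}$. If $u_k$ were uniform on $\mathbb F^P$ given these, Lemma 1(i) on the lines parallel to $e_l$ would give $\mathbb E\varphi_n(u_k,e_l)\le S/q$. Since $\varphi_n\le S$, the actual expectation is $S\cdot O(1/q)$. Hence
$$L(1-I_k+I_{k-1})\le(N-1)I_k+O(1/q),$$
which rearranges to
$$c-I_k\le\beta(c-I_{k-1})+O(1/q).\tag{2}$$

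We have $I_0\ge h(J)$. On $\mathbb F^{J\cup P}\otimes\mathbb F^S$, the demand map has rank $LS$ and vanishes on $U_p\otimes\mathbb F^S$. Therefore $Nh(J\cup P)\ge L+I_p$. Since $Nc-L=c$, this says that
$$c-h(J\cup P)\le(c-I_p)/N.$$
Applying (2) for $k=p,\dots,1$ completes the proof. ∎

Let $J_0$ be a set of size $R$. If $R\le L$, a demand whose support contains $J_0$ has rank $RS$ on $\mathbb F^{J_0}\otimes\mathbb F^S$, so $h(J_0)\ge R/N$. If $R>L$, use Lemma 3 with $J=\emptyset$ and $P=J_0$. In both cases,
$$c-h(J_0)\le c\kappa_R+O(1/q).$$
Now add $m$ disjoint sets of size $D$, applying Lemma 3 each time. This gives
$$h([K])\ge c(1-\kappa_R\kappa^m)-O(1/q).$$
The rate of the protocol is $L/(Nh([K]))$, and Theorem 1 follows. ∎

## V. Proof of Theorem 2

Let $\mathcal E\supseteq\mathcal V$ be a publicly known $[K,r]$ MDS code. For Theorem 2 we take $\mathcal E=\mathbb F^K$ and $r=K$. For Theorem 3 we will take $r=K-D+L$.

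In this section we extend scalars to the algebraic closure $\mathbb k$ of $\mathbb F$. There are finitely many codes and demands, so the construction uses finitely many matrices, and these lie in one finite extension of $\mathbb F$. Grouping message symbols into symbols of that extension yields an $\mathbb F$-linear protocol for the original demand.

### A. The Protocol

Fix an integer $\mu\ge1$, and let
$$\nu=\rho/\mu,\qquad b=1/(1+\nu),\qquad \mathcal U=\mathcal V\otimes\mathbb k^\mu.$$
Note that $\nu\dim\mathcal U=N-1$.

A *template* is a finite list of subspaces $\mathcal A_\theta\subseteq\mathbb k^K\otimes\mathbb k^\mu$, of dimensions $d_\theta$, with rational probabilities $p_\theta$. Its *gain* is
$$\Gamma\triangleq\sum_\theta p_\theta b^{d_\theta}.$$

For a subspace $\mathcal A$, consider the Koszul map
$$\partial:\Lambda^k\mathcal A\to\mathcal A\otimes\Lambda^{k-1}\mathcal A,\qquad y_1\wedge\dots\wedge y_k\mapsto\sum_i(-1)^{i-1}y_i\otimes(y_1\wedge\cdots\widehat{y_i}\cdots\wedge y_k).$$
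It is zero for $k=0$, where we set $\Lambda^{-1}\mathcal A=0$. It is injective for $k\ge1$ in every characteristic, because distinct basis monomials have nonzero images with disjoint supports.

Choose an integer $\tau$, called the *size*, such that all the numbers
$$w(\theta,k)=\tau p_\theta b^{d_\theta}\nu^k,\qquad 0\le k\le d_\theta+1,$$
are integers. Take the direct sum of $w(\theta,k)$ copies of the Koszul map on $\Lambda^k\mathcal A_\theta$, over all $\theta$ and $k$. The result is a map
$$\partial:Y\to\mathbb k^K\otimes\mathbb k^\mu\otimes M,$$
where $M$ is the direct sum of the copies of $\Lambda^{k-1}\mathcal A_\theta$. The binomial theorem gives
$$\dim Y=\tau,\qquad\dim M=\nu\tau,\qquad\operatorname{rank}\partial=\tau(1-\Gamma).\tag{3}$$

We say that the template *decodes* $\mathcal U$ if, for some size, there are $g_1,\dots,g_N\in GL(M)$ with
$$\mathcal U\otimes M\subseteq\sum_n(1\otimes g_n)\operatorname{im}\partial.\tag{4}$$
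By taking direct sums, (4) then holds for all multiples of that size. For the same reason, a rational mixture of templates that decode $\mathcal U$ also decodes $\mathcal U$.

Suppose now that a template is chosen without reference to the demand. Suppose also that, for each demand, it is a mixture of a template that decodes $\mathcal U$, with weight $1-\pi$, and a remainder, with weight $\pi$. Here $\pi$ is the same for all demands. Take $\tau$ sufficiently divisible, and write $M=M'\oplus M''$ for the two parts.

Let each message have $\mu\dim M=\rho\tau$ symbols. Linear combinations of stored symbols are then the elements of $\mathbb k^K\otimes\mathbb k^\mu\otimes M$, and the desired combinations form $\mathcal U\otimes M$. The random choices below are made over the finite extension field.

**Step 1.** The user chooses $g_1,\dots,g_N$ that satisfy (4) on $M'$ and act as the identity on $M''$. The user also draws a uniform $g\in GL(M)$.

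**Step 2.** Server $n$ receives $gg_n$. It returns the values of a basis of $(1\otimes gg_n)\operatorname{im}\partial$.

**Step 3.** The user splits a basis of $\mathcal U\otimes gM''$ into $\tau\pi$ groups $z_2,\dots,z_N$. For each group, the user draws an independent uniform combination $\omega$. Server 1 is asked for $\omega$, and server $n\ge2$ is asked for $\omega+z_n$.

Each server sees a uniform invertible matrix and independent uniform vectors, whatever the demand is. Step 2 delivers $\mathcal U\otimes gM'$, and Step 3 delivers $\mathcal U\otimes gM''$. By (3), the user obtains $(N-1)\tau$ desired symbols from $N\tau(1-\Gamma+\pi)$ downloaded symbols. The protocol therefore achieves the rate
$$\Psi(\Gamma-\pi).\tag{5}$$

**Example 1.** The following small protocol illustrates the cancellation used below. Let $N=L=2$ and $K=D=S=3$. Choose a basis $v_1,v_2$ of $\mathcal V$ such that the last entry of $v_1$ is nonzero. Draw a uniform $g\in GL_3(\mathbb F)$, and put $c_i=gv_i^\top$.

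Server 1 receives $g$ and returns the three free entries of $\Omega=Xg-(Xg)^\top$. Server 2 receives $(c_1,c_2)$, which is a uniform linearly independent pair. It returns $Xc_1$ and the first two entries of $Xc_2$.

The identity $\Omega v_i^\top=Xc_i-(v_iXg)^\top$ with $i=1$ yields $v_1X$. This gives $v_1Xc_2$, and hence the last entry of $Xc_2$. The identity with $i=2$ then yields $v_2X$. The rate is $6/8=\Psi(\kappa)$, which meets Theorem 1.

### B. Templates That Decode

**Lemma 4.** *Let $v_1,\dots,v_\ell$ be a basis of $\mathcal U$, and let $\mathcal B_\theta=\langle v_i:i\in I_\theta\rangle$. Suppose that the law of the set $I_\theta$ is invariant under a transitive permutation group of $[\ell]$, and that the template $(\mathcal B_\theta,p_\theta)$ has gain $\Gamma\le1/N$. Then this template decodes $\mathcal U$.*

*Proof.* Take $\tau$ sufficiently divisible. Distribute the copies of each Koszul map equally among all bijections $o:[\ell]\to[\ell]$. Write $o(J)=\sum_{i\in J}o(i)$, and let $v_J$ denote a wedge monomial.

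The space $\operatorname{im}\partial$ has a basis of $\tau(1-\Gamma)$ vectors, each of the form $\sum_{i\in J}\pm v_i\otimes v_{J\setminus i}$ in one copy. Call the element of $J$ that minimizes $o$ the *leader* of this vector. By symmetry, every index leads the same number of basis vectors, namely
$$\frac{\tau(1-\Gamma)}{\ell}\ge\frac{\tau(N-1)}{N\ell}=\frac{\dim M}N.$$

For each $n$ and each basis monomial $v$ of $M$, choose $x_{n,v}\in M$ so that any $\dim M$ of these vectors are independent. Monomials in different copies count as different. For a scalar $y\ne0$, define $g_n(v_J)=y^{-o(J)}x_{n,v_J}$.

Up to a nonzero factor, $1\otimes g_n$ sends a basis vector with leader $i_0$ to
$$\sum_{i\in J}\pm y^{o(i)-o(i_0)}\,v_i\otimes x_{n,v_{J\setminus i}}.$$
This expression is polynomial in $y$, and at $y=0$ only the leader's term remains. For each leader $i_0$, the remaining terms involve at least $\dim M$ different vectors $x_{n,v}$. They therefore span $v_{i_0}\otimes M$.

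Thus the displayed vectors span $\mathcal U\otimes M$ at $y=0$, and hence at some $y\ne0$. Since $\operatorname{im}\partial\subseteq\mathcal U\otimes M$, spanning is a Zariski-open condition on $(g_1,\dots,g_N)$. The maps can therefore also be chosen invertible. ∎

**Lemma 5.** *Suppose that $\mathcal A_\theta+\mathcal U$ is the same space for all $\theta$, and let $\mathcal B_\theta=\mathcal A_\theta\cap\mathcal U$. If $(\mathcal B_\theta,p_\theta)$ decodes $\mathcal U$, then so does $(\mathcal A_\theta,p_\theta)$.*

*Proof.* Write $\mathcal A_\theta+\mathcal U=\mathcal C\oplus\mathcal U$, and let $d=\dim\mathcal C$. Choose a complement of $\mathcal B_\theta$ in $\mathcal A_\theta$, and identify it with $\mathcal C$ by projection along $\mathcal U$. This identifies $\Lambda^k\mathcal A_\theta$ with $\bigoplus_j\Lambda^j\mathcal C\otimes\Lambda^{k-j}\mathcal B_\theta$. For $0\le j\le d+1$, put
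$$G_j=\bigoplus_{\theta,i}(\Lambda^i\mathcal B_\theta)^{\oplus w(\theta,j+i)}.$$
Then
$$Y=\bigoplus_{j=0}^d\Lambda^j\mathcal C\otimes G_j,\qquad M=\bigoplus_{j=0}^dM_j,\qquad M_j\triangleq\Lambda^j\mathcal C\otimes G_{j+1}.$$

The Koszul maps of the spaces $\mathcal B_\theta$ give maps $\partial_j:G_j\to\mathcal U\otimes G_{j+1}$. Each $\partial_j$ is exactly the map of the template $(\mathcal B_\theta,p_\theta)$ at size $\tau b^d\nu^j$. Choose $\tau$ so that this template decodes $\mathcal U$ at all these sizes.

For $y\in\Lambda^j\mathcal C$ and $x\in G_j$, the definition of $\partial$ gives, up to the order of the tensor factors,
$$\partial(y\otimes x)\equiv\partial y\otimes x+(-1)^jy\otimes\partial_jx\pmod{\mathcal U\otimes M_{j-1}}.\tag{6}$$
Here $M_{-1}=0$. The first term lies in $\mathcal C\otimes M_{j-1}$ and is interference. The second lies in $\mathcal U\otimes M_j$.

For $g_{n,j}\in\operatorname{End}(G_j)$, consider the maps
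$$\Theta_j:G_j^N\to G_j\oplus(\mathcal U\otimes G_{j+1}),\qquad (x_n)_n\mapsto\Big(\sum_ng_{n,j}x_n,\ \sum_n(1\otimes g_{n,j+1})\partial_jx_n\Big).$$
The two sides have equal dimension, since $\nu\dim\mathcal U=N-1$.

By hypothesis, the maps $g_{n,j+1}$ can be chosen to make the second component onto. Its kernel then has dimension $\dim G_j$. The first component can be any linear map $G_j^N\to G_j$, so it can be made injective on this kernel. Hence $\det\Theta_j$ is a nonzero polynomial in the entries of the maps $g_{n,j}$ and $g_{n,j+1}$. A product of nonzero polynomials is nonzero, so one choice makes all $\Theta_j$ and all $g_{n,j}$ invertible.

Let $g_n$ act on $M_j$ as $1\otimes g_{n,j+1}$. Given $z\in\mathcal U\otimes G_{j+1}$, let $(x_n)_n=\Theta_j^{-1}(0,z)$. The interference terms in (6) cancel, and
$$\sum_n(1\otimes g_n)\partial(y\otimes x_n)\equiv(-1)^jy\otimes z\pmod{\mathcal U\otimes M_{j-1}}.$$
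By induction on $j$, the right side of (4) contains every $\mathcal U\otimes M_j$. ∎

### C. Random Shortening

Let $\mu=1$, so that $b=\beta$ and $\mathcal U=\mathcal V$. For $\mathcal R\subseteq[K]$, let $\mathcal E(\mathcal R)$ be the subcode of $\mathcal E$ that vanishes on $\mathcal R$. We use the template $\mathcal E(\mathcal R)$, where $\mathcal R$ is random and its probability depends only on its size.

For a given demand, put $s=|\mathcal R\cap\mathcal W|$ and $\pi=\Pr(s>L)$. We claim that the part of the template with $s\le L$ decodes $\mathcal V$, provided that
$$\mathbb E\big[\beta^{L-s}\,\big|\,\mathcal R\setminus\mathcal W,\ s\le L\big]\le1/N.\tag{7}$$

On the event $s\le L$, draw a uniform $L$-set $P$ with $\mathcal R\cap\mathcal W\subseteq P\subseteq\mathcal W$. Split the template according to the pair $(\mathcal R\setminus\mathcal W,P)$. Since $V$ is MDS, $\mathcal V$ has a basis $(v_i)_{i\in P}$ that is systematic on $P$. Consequently,
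$$\mathcal E(\mathcal R)+\mathcal V=\mathcal E(\mathcal R\setminus\mathcal W),\qquad\mathcal E(\mathcal R)\cap\mathcal V=\langle v_i:i\in P\setminus\mathcal R\rangle.$$
Within one part, the law of $P\setminus\mathcal R$ is invariant under permutations of $P$. By symmetry, conditioning on $P$ does not change the law of $s$. The gain of the intersections is therefore the left side of (7), and Lemmas 4 and 5 prove the claim.

*First choice of $\mathcal R$.* Pick $\sigma\in\{0,\dots,L-1\}$ with $\beta^{L-\sigma}\le1/N<\beta^{L-\sigma-1}$. Let $|\mathcal R|\in\{\sigma,\sigma+1\}$, with probabilities such that $\mathbb E\beta^{L-|\mathcal R|}=1/N$.

If $\mathcal R\not\subseteq\mathcal W$, then $s\le\sigma$. Conditioning on $\mathcal R\subseteq\mathcal W$ does not increase the probability of the larger size. Thus (7) holds in both cases, and
$$\pi=0,\qquad\Gamma=\beta^{r-L}/N.\tag{8}$$
With $r=K$, this gives the first term in Theorem 2.

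*Second choice of $\mathcal R$.* Let $r=K$. Put each index in $\mathcal R$ independently with probability $\delta$, where
$$\delta+(1-\delta)\beta=\kappa^{1/D}.$$
Such a $\delta\in[0,1)$ exists because $\beta^D\le\kappa<1$. Then $\Gamma=\kappa^{K/D}$ and $\mathbb E\beta^{L-s}=\beta^{L-D}\kappa=1/N$. Condition (7) follows, since $s$ is independent of $\mathcal R\setminus\mathcal W$ and $\beta^{L-s}$ increases with $s$. If $\delta$ is irrational, we approach it from below by rationals, which preserves (7).

Jensen's inequality gives $\beta^{L-\mathbb Es}\le1/N$. Since $\ln(1/\beta)\le\rho$, it follows that $\mathbb Es\le(1-\gamma)L$. With $z=1/(1-\gamma)$,
$$\pi\le z^{-L}\,\mathbb Ez^s\le z^{-L}e^{(z-1)\mathbb Es}\le\eta.$$
If $L=D$, then $\pi=0$. By (5), this gives the second term in Theorem 2.

### D. Generic Partial Shortening

For very large $K$, the loss $\pi$ can exceed the gain. We avoid this loss by shortening every coordinate by the same fraction.

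Let $\mu=D$ and $\alpha=b^D=(1+\rho/D)^{-D}$. Since $\alpha^L\le1/N$, there is a largest $s\in\{0,\dots,L-1\}$ with $\alpha^{L-s}\le1/N$. It satisfies $\alpha^{L-s}>\alpha/N$.

Write $y\in\mathbb k^K\otimes\mathbb k^D$ as $(y_1,\dots,y_K)$ with $y_i\in\mathbb k^D$. Take matrices $H_{i,j}\in\mathbb k^{s\times D}$ for $i\in[K]$ and $j\in\mathbb Z_L$. The template is
$$\mathcal A_\theta=\{y\in\mathcal E\otimes\mathbb k^D:H_{i,\theta_i}y_i=0\text{ for all }i\},\qquad\theta\text{ uniform on }\mathbb Z_L^K.$$
For a given demand, split it into the classes $\{\theta+j\mathbf 1_{\mathcal W}:j\in\mathbb Z_L\}$. We claim that, for generic matrices, every class has two properties:

(a) For each member of the class, the $sD$ constraints at the positions in $\mathcal W$ are independent on $\mathcal U$.

(b) The intersections of the $L$ members with $\mathcal U$, with equal weights, decode $\mathcal U$.

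We first exhibit matrices that work for one class. Identify both $\mathcal W$ and the coordinate set of $\mathbb k^D$ with $\mathbb Z_D$. Let $\Sigma_j\subseteq\{0,\dots,L-1\}$ consist of the residues of $j,\dots,j+s-1$ modulo $L$. For $i\in\mathcal W$, let $H_{i,\theta_i+j}$ select the coordinates in $i-\Sigma_j$.

For each $x\in\mathbb Z_D$, let $(v_{x,l})_{0\le l<L}$ be the basis of $\mathcal V$ that is systematic on $x,x+1,\dots,x+L-1$. Let $e_x\in\mathbb k^D$ be the unit vector at $x$. The vectors $v_{x,l}\otimes e_x$ form a basis of $\mathcal U$, and
$$\mathcal A_{\theta+j\mathbf 1_{\mathcal W}}\cap\mathcal U=\langle v_{x,l}\otimes e_x:x\in\mathbb Z_D,\ l\notin\Sigma_j\rangle.$$
These spaces have codimension $sD$ in $\mathcal U$, which is (a). Their family is invariant under the transitive action of $\mathbb Z_D\times\mathbb Z_L$ on the basis, and its gain is $\alpha^{L-s}\le1/N$. Lemma 4 gives (b).

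Property (a) persists on a Zariski neighborhood of these matrices. On such a neighborhood, Cramer's rule gives bases of the intersections that depend regularly on the matrices. Keeping the maps $g_n$ fixed in these bases, (b) follows from the nonvanishing of a minor. Hence both properties hold on a nonempty open set.

There are finitely many demands and classes. We can therefore fix one choice of matrices, all of rank $s$, that works for all of them. This proves the claim.

By (a), the space $\mathcal A_\theta+\mathcal U$ is cut out of $\mathcal E\otimes\mathbb k^D$ by the constraints outside $\mathcal W$. It is therefore constant on each class, and Lemma 5 shows that the template decodes $\mathcal U$. Thus $\pi=0$.

Since $\mathcal E$ projects onto the coordinates outside $\mathcal W$, we also have $d_\theta=rD-Ks$. Hence $\Gamma=\alpha^{r-Ks/D}$. The inequalities $\alpha\ge e^{-\rho}$, $\rho\le(1+\rho)\ln(1+\rho)$ and $2\ln N\ge1$ give
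$$\alpha\ge\beta^{1+2\rho},\qquad\alpha^{L-s}\ge N^{-(1+2\rho)},\qquad\alpha^{D-s}\ge\kappa^{1+2\rho}.$$
Therefore
$$\Gamma=\begin{cases}(\alpha^{D-s})^{K/D}\ \ge\ \kappa^{(1+2\rho)K/D},&r=K,\\[1mm] \alpha^{L-s}(\alpha^{D-s})^{(K-D)/D}\ \ge\ \big(\kappa^{(K-D)/D}/N\big)^{1+2\rho},&r=K-D+L.\end{cases}\tag{9}$$
The first line gives the last term in Theorem 2. ∎

## VI. Proof of Theorem 3

Let $r=t+L$, and let $\mathcal E$ be the random code of the first stage.

### A. Achievability Proof

For every support $\mathcal W$, an MDS $[K,r]$ code has exactly one $L$-dimensional subcode supported on $\mathcal W$, and this subcode is MDS on $\mathcal W$. Hence every MDS code has the same probability of being drawn as $\mathcal E$, and this probability does not depend on $\mathcal W$.

The code $\mathcal E$ is spanned by the rows of $V$ and $t$ uniform rows, conditioned on independence. The product of the maximal minors of this matrix is a nonzero polynomial in its free entries, as a Reed–Solomon code shows. By the Schwartz–Zippel lemma, $\mathcal E$ is MDS with probability $1-O(1/q)$.

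If $\mathcal E$ is MDS, the user announces it and runs the protocol of Section V. Given $\mathcal E$, each query is independent of the demand. Otherwise, the user retrieves the whole demand by the masking in Step 3, at rate $1-1/N$. In either case no server learns anything about $\mathcal W$. Part (i) now follows from (5), (8) and (9).

### B. Converse Proof

Let $x_1,\dots,x_K\in\mathbb F^r$ be the columns of a generator matrix $G$ of $\mathcal E$. Let $\Delta$ be the least positive integer with $\binom{\Delta+r-2}{r-1}\ge K$, so that $\Delta=O(K^{1/(r-1)})$.

Call $\mathcal E$ *regular* if it is MDS and the points $x_i$ impose independent conditions on forms of degree $\Delta-1$. Some $K\times K$ minor of the evaluation matrix is a nonzero polynomial in the points. Also, $\mathcal E$ is uniform among MDS codes whenever it is MDS. Hence $\mathcal E$ is regular with probability tending to $1$ as $q\to\infty$.

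**Lemma 6.** *If $\mathcal E$ is regular, then every nonzero form $F$ in $r$ variables satisfies*
$$\sum_i\operatorname{mult}_{x_i}F\le\Delta^{r-2}\deg F.$$

*Proof.* Work in $\mathbb P^{r-1}$ over the algebraic closure. We first show that the forms of degree $\Delta$ vanishing at all the $x_i$ have no other common zero.

Let $z$ be any other point. By regularity, the forms of degree $\Delta-1$ are spanned by those that are nonzero at no more than one $x_i$. One such form is nonzero at $z$. Multiply it by a linear form that is nonzero at $z$ and vanishes at the exceptional $x_i$, if there is one. The product vanishes at all the $x_i$ but not at $z$.

It follows that $F$ and $r-2$ general forms of degree $\Delta$ through the $x_i$ have finitely many common zeros. By Bézout's theorem, their local intersection numbers sum to $\Delta^{r-2}\deg F$. A local intersection number is at least the product of the multiplicities of the hypersurfaces [12, Cor. 12.4]. At $x_i$ it is therefore at least $\operatorname{mult}_{x_i}F$. ∎

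Fix a two-stage linear protocol, and condition on a regular $\mathcal E$. Restrict the database to $X=G^+\hat X$, where $G^+$ is a fixed right inverse of $G$ and $\hat X\in\mathbb F^{r\times S}$. This does not increase the rank of any answer. The demand becomes $\hat V\hat X$, where $V=\hat VG$ and
$$\ker\hat V=\langle x_j:j\notin\mathcal W\rangle.$$

List the complement of $\mathcal W$ in uniformly random order as $j_1,\dots,j_t$. Put $U_k=\langle x_{j_1},\dots,x_{j_k}\rangle$, and define $I_k=\mathbb Ef(U_k)/S$ for the restricted maps. Lemma 2 applies to these maps with $U=U_{k-1}$ and $u=x_{j_k}$.

Since $\mathcal E$ is part of the query, joint privacy implies the following: given $Q_n$ and $j_1,\dots,j_{k-1}$, the index $j_k$ is uniform on the remaining $K-k+1\ge D$ indices. Lemmas 1(ii) and 6 therefore give
$$\mathbb E\max_e\varphi_n(x_{j_k},e)\le\frac{S\Delta^{r-2}}D=S\cdot O\big(D^{-1/(r-1)}\big).$$
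Thus (2) holds with error $O(D^{-1/(r-1)})$, where the constant depends only on $N,L,t$.

Since $I_0=0$, the expected total rank of the answers, divided by $S$, is at least
$$L+I_t\ge\frac{L(N-\beta^t)}{N-1}-O\big(D^{-1/(r-1)}\big).$$
Averaging over $\mathcal E$ and letting $q\to\infty$ gives
$$C_{\rm two}\le\Psi(\beta^t/N)+O\big(D^{-1/(r-1)}\big).$$
Together with part (i), this proves part (ii). ∎
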